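\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[square,numbers]{natbib}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\mathrm{e}}

\title{Confidence Sequences for Stochastic Gradient Descent\\ via a Single Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An error bound for stochastic gradient descent (SGD) that holds at all iterations at once can be used to decide when to stop. Aolaritei and Jordan proved such a bound, of iterated-logarithm type, for the weighted suboptimality of projected SGD on convex objectives. Their proof mixes infinitely many exponential supermartingales over a geometric grid, and the standard alternative stitches them together with a union bound. We give a proof that uses one supermartingale, written in closed form. Its exponential parameter is retuned at every iteration, and one additive term pays for all the retuning. The verification comes down to the sign of a derivative, after which Ville's inequality is applied once. There is no mixture, grid, series, or union bound. The theorem follows under its original assumptions, with the constant $7$ lowered to $4\sqrt2$. The same lemma gives the companion theorem for smooth nonconvex objectives, with $4$ lowered to $2\sqrt2$.
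\end{abstract}

%--------------------------------------------------------------------------------

\section{Introduction}
\label{sec:intro}

A user who watches SGD and halts it when the run looks good has chosen the final iteration from the data. A guarantee proved for a fixed iteration does not cover that choice. Aolaritei and Jordan~\cite{AJ} supplied guarantees that do: with probability at least $1-\alpha$, their bounds hold along the whole trajectory, for any predictable stepsizes.

The optimization part of their result is a classical telescoping inequality. The difficulty lies in the noise term that it leaves behind, a sum $M_t$ of conditionally sub-Gaussian increments with a random cumulative variance proxy $Q_t$. For every fixed $\lambda$, the process $\exp(\lambda M_t-\lambda^2Q_t/2)$ is a supermartingale, but it gives a good bound only while $Q_t$ is near one scale, determined by $\lambda$. The usual remedy is to run infinitely many values of $\lambda$ side by side, divide the error probability among them, and then show that one of them suits the realized $Q_t$. Most of the proof in~\cite{AJ} is spent on this construction. We therefore ask:

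\begin{center}
\emph{Can one use, at each iteration, just the parameter that suits the current variance?}
\end{center}

One can. As $Q_t$ grows, the suitable $\lambda$ decreases. Lowering $\lambda$ may raise the exponential, but only by an amount that is bounded \emph{whatever the value of $M_t$}. After rescaling, these amounts have a finite total, and adding a term that covers the part still to come restores the supermartingale property.

%--------------------------------------------------------------------------------

\subsection{Problem formulation}
\label{subsec:problem}

The setting is that of~\cite{AJ}. An objective $f$ is minimized over a closed convex set $\mathcal X\subseteq\mathbb R^d$ by the iteration
\begin{equation}
\label{eq:sgd}
    x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_tg_t),\qquad t\ge1,
\end{equation}
started at $x_1\in\mathcal X$. Let $\mathcal F_t:=\sigma(x_1,g_1,\dots,g_t)$ for $t\ge0$, and write $\xi_t:=g_t-\nabla f(x_t)$ for the gradient noise. The stepsizes also serve as averaging weights, so they are nonnegative and $S_t:=\sum_{s=1}^t\eta_s$ is positive.

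\begin{assumption}[Stepsizes]
\label{as:steps}
Each $\eta_t$ is $\mathcal F_{t-1}$-measurable.
\end{assumption}

\begin{assumption}[Stochastic gradients]
\label{as:noise}
There is a constant $\sigma^2>0$ such that, for every $t\ge1$ and $u\in\mathbb R^d$,
\begin{equation}
\label{eq:subg}
    \mathbb E\big[\exp\langle u,\xi_t\rangle\mid\mathcal F_{t-1}\big]
    \le\exp\big(\sigma^2\|u\|^2/2\big)
    \qquad\text{almost surely.}
\end{equation}
\end{assumption}

Under Assumption~\ref{as:steps}, the iterate $x_t$ is $\mathcal F_{t-1}$-measurable as well. Unbiasedness of $g_t$, listed separately in~\cite{AJ}, is a consequence of~\eqref{eq:subg}. As in that paper, we apply~\eqref{eq:subg} to $\mathcal F_{t-1}$-measurable vectors~$u$.\footnote{Take a regular conditional law of $\xi_t$ given $\mathcal F_{t-1}$. Outside one null set it satisfies the bound for all rational $u$, hence for all $u$ by Fatou's lemma, and so for $u=u(\omega)$.}

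\bigskip
\noindent\textbf{Convex case.}
Here $f$ is convex, $\nabla f$ may be any measurable choice of subgradient, and $x^\star$ is a fixed minimizer of $f$ on $\mathcal X$. The set $\mathcal X$ need not be bounded. The quantity to be certified is
\[
    \bar F_t:=\frac1{S_t}\sum_{s=1}^t\eta_s\big(f(x_s)-f(x^\star)\big).
\]
By Jensen's inequality, it dominates $f(\bar x_t)-f(x^\star)$, where $\bar x_t:=S_t^{-1}\sum_{s=1}^t\eta_sx_s$.

\bigskip
\noindent\textbf{Nonconvex case.}
Here convexity is replaced by the following condition.

\begin{assumption}[Smoothness]
\label{as:smooth}
The domain is $\mathcal X=\mathbb R^d$, and $f$ is nonnegative and differentiable with an $L$-Lipschitz gradient.
\end{assumption}

\noindent The quantity to be certified is then
\[
    \bar G_t:=\frac1{S_t}\sum_{s=1}^t\eta_s\|\nabla f(x_s)\|^2 .
\]

%--------------------------------------------------------------------------------

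\subsection{Contributions}

\begin{itemize}
\item[(i)] \textbf{A proof with one supermartingale.}
We prove the main theorem of Aolaritei and Jordan~\cite[Theorem~2.1]{AJ} from the telescoping inequality and one short lemma. The only probabilistic result quoted is Ville's inequality~\cite{Ville}: a nonnegative supermartingale $\{Y_t\}_{t\ge0}$ satisfies
\begin{equation}
\label{eq:ville}
    \mathbb P(\exists t\ge0:\ Y_t\ge1)\le\mathbb E[Y_0].
\end{equation}

\item[(ii)] \textbf{Both certificates at full strength.}
The lemma also proves the nonconvex result~\cite[Theorem~2.5]{AJ}. In both cases the range of $\alpha$ is unchanged, and the certificate obtained is smaller than the original one at every iteration of every trajectory.
\end{itemize}

%--------------------------------------------------------------------------------

\subsection{Related work}

\noindent\textbf{Mixtures and stitching.}
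Finite-time iterated-logarithm bounds go back to Darling and Robbins~\cite{DR}. They are usually proved by mixing over the exponential parameter~\cite{RS70,Bal}, or by stitching, which is a union bound over geometric epochs of the variance~\cite[Theorem~1]{HRMS}. Koolen~\cite{Koolen} gives a short account for i.i.d.\ increments. The shortest earlier route that we know to the theorems below is stitching, and Remark~\ref{rem:compare} compares it with ours.

\medskip
\noindent\textbf{Time-uniform guarantees for SGD.}
The two pathwise inequalities that we use are standard~\cite{NJLS,GL}. Their use for confidence sequences, and the form of the certificates, are taken from~\cite{AJ}, where the noise is controlled by a discrete mixture. Aolaritei, L\'evy, Bach and Jordan~\cite{ALBJ} treat strongly convex objectives by stitching. Bonnerjee and Ramdas~\cite{BR} develop a general framework based on mixtures, stitching and betting, which recovers and sharpens the observable certificates of~\cite{AJ}.

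\medskip
\noindent\textbf{Closest related work.}
Each ingredient of our construction has precedents. Retuning an exponential potential as data arrive is familiar from online learning~\cite{ACG}. Chen, Maguluri and Zubeldia~\cite{CMZ} apply Ville's inequality to an exponential with a deterministic time-varying parameter and a compensator inside the exponent. Absorbing a summable drift into an additive term is the almost-supermartingale device of Robbins and Siegmund~\cite{RS71}. In continuous time, Petrowsky's barriers for the heat equation~\cite{Pet} also consist of a weighted exponential plus a function of time; see Krylov~\cite{Krylov} for a martingale proof of the Brownian law of the iterated logarithm.

Nearest in spirit is the work of Koolen, P\'erez-Ortiz and Lardy~\cite{KPL}. They extend Ville's inequality to supermartingales with a receding lower bound, through an auxiliary process that accounts for the future decrease of that bound, much as our additive term accounts for future retuning. Their iterated-logarithm bound is stated for a deterministic variance. It still comes from a mixture, with an improper prior, which has to be evaluated through the error function and then inverted. We have not found the process~\eqref{eq:N} below, or the monotonicity argument for it, in earlier work.

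%--------------------------------------------------------------------------------

\subsection{Organization and notation}

\noindent\textbf{Organization.}
Section~\ref{sec:CS} states the two theorems, Section~\ref{sec:stopping} records the resulting stopping rule, and Section~\ref{sec:proofs} proves the theorems.

\medskip
\noindent\textbf{Notation.}
The norm, the inner product and the projection $\Pi_{\mathcal X}$ are Euclidean, and logarithms are natural. A sequence is called predictable when its $t$-th term is $\mathcal F_{t-1}$-measurable. Empty sums are zero.

%--------------------------------------------------------------------------------

\section{Anytime-Valid Confidence Sequences}
\label{sec:CS}

Fix $\alpha\in(0,2/\e)$ throughout. For a variance proxy $q\ge0$, the certificates of~\cite{AJ} are built from
\[
    B_\alpha(q):=\sqrt{q_{\mathrm{eff}}\Big(\log\tfrac2\alpha+\log\log(\e+q_{\mathrm{eff}})\Big)},
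    \qquad
    q_{\mathrm{eff}}:=\max\Big\{q,\ 2\big(\log\tfrac2\alpha+1\big)\Big\}.
\]
Our argument produces the boundary
\[
    b_\alpha(q):=\sqrt{8v\Big(\log\tfrac2\alpha+\log\log v\Big)},
    \qquad
    v:=\max\{q,\e\}.
\]
Since $2(\log\frac2\alpha+1)>4>\e$, we have $v\le q_{\mathrm{eff}}$, and therefore
\begin{equation}
\label{eq:compare}
    b_\alpha(q)\le2\sqrt2\,B_\alpha(q)\qquad\forall q\ge0 .
\end{equation}

\subsection{Convex case: suboptimality certificates}

Let $Z_t:=\|x_t-x^\star\|^2$ and $\Sigma_t^2:=\sigma^2\sum_{s=1}^t\eta_s^2Z_s$.

\begin{theorem}[Anytime-valid suboptimality bound]
\label{thm:convex}
In the convex case, under Assumptions~\ref{as:steps} and~\ref{as:noise},
\[
    \mathbb P\left(\forall t\ge1:\
    \bar F_t\le\frac1{2S_t}\bigg(2b_\alpha(\Sigma_t^2)+Z_1+\sum_{s=1}^t\eta_s^2\|g_s\|^2\bigg)\right)\ge1-\alpha .
\]
In particular, the same holds with $7B_\alpha(\Sigma_t^2)$ in place of $2b_\alpha(\Sigma_t^2)$, which is~\cite[Theorem~2.1]{AJ}.
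\end{theorem}

\subsection{Nonconvex case: stationarity certificates}

Let $\Gamma_t^2:=\sigma^2\sum_{s=1}^t\eta_s^2\|\nabla f(x_s)\|^2$.

\begin{theorem}[Anytime-valid stationarity bound]
\label{thm:nonconvex}
Under Assumptions~\ref{as:steps}, \ref{as:noise} and~\ref{as:smooth},
\[
    \mathbb P\left(\forall t\ge1:\
    \bar G_t\le\frac1{S_t}\bigg(b_\alpha(\Gamma_t^2)+f(x_1)+\frac L2\sum_{s=1}^t\eta_s^2\|g_s\|^2\bigg)\right)\ge1-\alpha .
\]
In particular, the same holds with $4B_\alpha(\Gamma_t^2)$ in place of $b_\alpha(\Gamma_t^2)$, which is~\cite[Theorem~2.5]{AJ}.
\end{theorem}

%--------------------------------------------------------------------------------

\section{Anytime-Valid Stopping Rules}
\label{sec:stopping}

The passage to a stopping rule follows~\cite[Corollary~2.2 and Theorem~3.1]{AJ}. In the convex case, suppose that a constant $R$ with $Z_t\le R^2$ for all $t$ is known. With $V_t:=\sum_{s=1}^t\eta_s^2$ and a tolerance $\varepsilon>0$, define
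\[
    U_t^{\mathrm{obs}}:=\frac1{2S_t}\bigg(2b_\alpha(\sigma^2R^2V_t)+R^2+\sum_{s=1}^t\eta_s^2\|g_s\|^2\bigg),
    \qquad
    \tau_\varepsilon:=\inf\{t\ge1:\ U_t^{\mathrm{obs}}\le\varepsilon\}.
\]

\begin{corollary}[Certified stopping]
Under the conditions of Theorem~\ref{thm:convex}, the probability that $\tau_\varepsilon<\infty$ and $f(\bar x_{\tau_\varepsilon})-f(x^\star)>\varepsilon$ is at most $\alpha$.
\end{corollary}
\begin{proof}
The function $b_\alpha$ is nondecreasing and $\Sigma_t^2\le\sigma^2R^2V_t$. On the event in Theorem~\ref{thm:convex}, we thus have $f(\bar x_t)-f(x^\star)\le\bar F_t\le U_t^{\mathrm{obs}}$ for every $t$, including $t=\tau_\varepsilon$ when it is finite.
\end{proof}

By~\eqref{eq:compare}, this rule never stops later than that of~\cite{AJ}, so any upper bound on their stopping time applies to it. Theorem~\ref{thm:nonconvex} yields a rule in the same way when a bound on $\|\nabla f(x_t)\|$ is known.

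%--------------------------------------------------------------------------------

\section{Proofs of Theorems~\ref{thm:convex} and~\ref{thm:nonconvex}}
\label{sec:proofs}

For a predictable sequence $\{u_t\}$ in $\mathbb R^d$, write
\begin{equation}
\label{eq:MQ}
    M_t:=\sum_{s=1}^t\langle u_s,\xi_s\rangle,
    \qquad
    Q_t:=\sigma^2\sum_{s=1}^t\|u_s\|^2 .
\end{equation}
Each theorem reduces to a bound on $M_t$ for a suitable choice of $\{u_t\}$.

\subsection{Proof of Theorem~\ref{thm:convex}}

\noindent\textbf{Step 1: Isolating the noise.}
Take $u_s:=\eta_s(x^\star-x_s)$, which is predictable and gives $Q_t=\Sigma_t^2$. Projection onto $\mathcal X$ does not increase the distance to $x^\star$, and convexity gives $\langle\nabla f(x_s),x_s-x^\star\rangle\ge f(x_s)-f(x^\star)$. Hence
\[
    Z_{s+1}\le\|x_s-x^\star-\eta_sg_s\|^2
    \le Z_s-2\eta_s\big(f(x_s)-f(x^\star)\big)+2\langle u_s,\xi_s\rangle+\eta_s^2\|g_s\|^2 .
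\]
Summing over $s\le t$ and using $Z_{t+1}\ge0$, we get
\begin{equation}
\label{eq:telescope}
    2S_t\bar F_t\le2M_t+Z_1+\sum_{s=1}^t\eta_s^2\|g_s\|^2 .
\end{equation}

\medskip
\noindent\textbf{Step 2: Bounding the noise with one supermartingale.}

\begin{lemma}[Time-uniform bound for $M_t$]
\label{lem:main}
Under Assumption~\ref{as:noise}, for every predictable sequence $\{u_t\}$,
\[
    \mathbb P\big(\forall t\ge1:\ M_t\le b_\alpha(Q_t)\big)\ge1-\alpha .
\]
\end{lemma}

\begin{proof}
For $v\ge\e$, let $h=h(v):=\frac2\alpha\log v$ and $\lambda=\lambda(v):=\sqrt{2(\log h)/v}$, and define
\begin{equation}
\label{eq:N}
    E_t(v):=\exp\Big(\lambda M_t-\tfrac12\lambda^2Q_t\Big),
    \qquad
    N_t(v):=\frac{E_t(v)}{h^3}+\frac1h .
\end{equation}
The supermartingale will be $N_t(v_t)$, where $v_t:=\max\{Q_t,\e\}$.

\medskip
\noindent\emph{(i) The function $v\mapsto N_t(v)$ is nonincreasing on $[v_t,\infty)$.}
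Fix $t\ge0$ and an outcome, and let primes denote derivatives in $v$. Since $v\ge\e$ and $h\ge\e$,
\[
    0\le-\frac{\lambda'}{\lambda}=\frac1{2v}\Big(1-\frac1{\log v\,\log h}\Big)\le\frac2{\alpha v}=h' .
\]
Put $y:=\lambda^2Q_t-\lambda M_t$. From $y\le\e^y$ and $Q_t\le v$ we get $yE_t\le\e^{\lambda^2Q_t/2}\le h$. Therefore
\[
    E_t'=-\frac{\lambda'}{\lambda}\,yE_t\le h'h,
    \qquad\text{and so}\qquad
    N_t'=\frac{E_t'-h'h}{h^3}-\frac{3h'E_t}{h^4}\le0 .
\]

\medskip
\noindent\emph{(ii) The process $N_t(v_t)$ is a nonnegative supermartingale.}
Both $u_t$ and $v_t$ are $\mathcal F_{t-1}$-measurable. By~\eqref{eq:subg} with $u=\lambda(v_t)u_t$, the ratio $E_t(v_t)/E_{t-1}(v_t)=\exp(\langle u,\xi_t\rangle-\sigma^2\|u\|^2/2)$ has conditional mean at most one. Using this, and then~(i) with $v_t\ge v_{t-1}$, we obtain
\[
    \mathbb E\big[N_t(v_t)\mid\mathcal F_{t-1}\big]\le N_{t-1}(v_t)\le N_{t-1}(v_{t-1}).
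\]
The initial value is $N_0(\e)=(\alpha/2)^3+\alpha/2\le\alpha$, and integrability follows by induction.

\medskip
\noindent\emph{(iii) Conclusion.}
By Ville's inequality~\eqref{eq:ville}, with probability at least $1-\alpha$ we have $N_t(v_t)<1$ for all $t$. On this event $E_t<h^3$, with all functions evaluated at $v_t$. Taking logarithms and using $\lambda^2Q_t/2\le\log h$ gives
\[
    M_t<\frac{4\log h}{\lambda}=\sqrt{8v_t\log h}=b_\alpha(Q_t).\qedhere
\]
\end{proof}

Inserting Lemma~\ref{lem:main} into~\eqref{eq:telescope} and dividing by $2S_t$ proves the first claim of Theorem~\ref{thm:convex}. The second follows from~\eqref{eq:compare}, because $4\sqrt2<7$. \qed

%--------------------------------------------------------------------------------

\subsection{Clarifying remarks and intuition}

The two remarks below are not needed for the proofs.

\begin{remark}[Why no mixture is needed]
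It is pointed out in~\cite[Remark~4.4]{AJ} that $\exp(\lambda M_t-\lambda^2Q_t/2)$ ceases to be a supermartingale when $\lambda$ is tuned to $Q_t$. Two facts make the defect easy to repair. First, $Q_t$ is known before $g_t$ is drawn, so an iteration splits into a change of $\lambda$ with $M_{t-1}$ frozen, followed by a noise increment with $\lambda$ frozen. Second, lowering $\lambda$ raises the exponential only when $M_t<\lambda Q_t$, where it is already at most $h$. Step~(i) shows that the rate of increase in $v$ is at most $h/(2v)$. After division by $h^3$, all retuning beyond $v$ costs at most
\[
    \int_v^\infty\frac{\mathrm dw}{2w\,h(w)^2}=\frac{\alpha}{4h(v)},
\]
which the term $1/h$ in~\eqref{eq:N} covers. Logarithmic growth of $h$ is enough for this integral to converge. The boundary involves $\log h$, and this is the source of the iterated logarithm. \hfill$\clubsuit$
\end{remark}

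\begin{remark}[Comparison with the earlier proofs]
\label{rem:compare}
The discrete mixture of~\cite[Lemmas~4.2 and~B.4]{AJ} and stitching~\cite{HRMS,ALBJ} share one outline. They choose a geometric grid and a summable sequence of weights. They combine infinitely many supermartingales, by a weighted sum or by a union bound over applications of Ville's inequality. They then select an index from the realized variance, and estimate both its weight and the loss from rounding to the grid. All of these steps are replaced here by the derivative in Step~(i), and the boundary is read off by taking a logarithm.

The older methods keep two advantages. Tuned stitching can bring the coefficient of $\sqrt{v\log\log v}$ arbitrarily close to the optimal $\sqrt2$, whereas ours is $2\sqrt2$. Mixtures and stitching also apply to variance processes that are adapted but not predictable. The two theorems of~\cite{AJ} require neither feature. \hfill$\clubsuit$
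\end{remark}

%--------------------------------------------------------------------------------

\subsection{Proof of Theorem~\ref{thm:nonconvex}}

Take $u_s:=-\eta_s\nabla f(x_s)$ in~\eqref{eq:MQ}, which is predictable and gives $Q_t=\Gamma_t^2$. Since $\nabla f$ is $L$-Lipschitz and $x_{s+1}-x_s=-\eta_sg_s$,
\[
    f(x_{s+1})\le f(x_s)-\eta_s\langle\nabla f(x_s),g_s\rangle+\frac L2\eta_s^2\|g_s\|^2
    =f(x_s)-\eta_s\|\nabla f(x_s)\|^2+\langle u_s,\xi_s\rangle+\frac L2\eta_s^2\|g_s\|^2 .
\]
Summing over $s\le t$ and using $f(x_{t+1})\ge0$, we get
\[
    S_t\bar G_t\le M_t+f(x_1)+\frac L2\sum_{s=1}^t\eta_s^2\|g_s\|^2 .
\]
Lemma~\ref{lem:main} now gives the first claim. The second follows from~\eqref{eq:compare}, because $2\sqrt2<4$. \qed

%--------------------------------------------------------------------------------

\begin{thebibliography}{99}
\small

\bibitem{AJ}
L.~Aolaritei and M.~I. Jordan.
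Stopping rules for stochastic gradient descent via anytime-valid confidence sequences.
arXiv:2512.13123, 2025.

\bibitem{ALBJ}
L.~Aolaritei, L.~L\'evy, F.~Bach, and M.~I. Jordan.
Beyond optimal rates in stochastic optimization: Trajectory-adaptive stopping rules.
arXiv:2608.25551, 2026.

\bibitem{ACG}
P.~Auer, N.~Cesa-Bianchi, and C.~Gentile.
Adaptive and self-confident on-line learning algorithms.
\emph{Journal of Computer and System Sciences}, 64(1):48--75, 2002.

\bibitem{Bal}
A.~Balsubramani.
Sharp finite-time iterated-logarithm martingale concentration.
arXiv:1405.2639, 2014.

\bibitem{BR}
S.~Bonnerjee and A.~Ramdas.
A general recipe for data-adaptive anytime-valid envelopes for iterative algorithms.
arXiv:2610.23570, 2026.

\bibitem{CMZ}
Z.~Chen, S.~T. Maguluri, and M.~Zubeldia.
Concentration of contractive stochastic approximation: Additive and multiplicative noise.
arXiv:2303.15740, 2023.

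\bibitem{DR}
D.~A. Darling and H.~Robbins.
Iterated logarithm inequalities.
\emph{Proceedings of the National Academy of Sciences}, 57(5):1188--1192, 1967.

\bibitem{GL}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem{HRMS}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon.
Time-uniform, nonparametric, nonasymptotic confidence sequences.
\emph{The Annals of Statistics}, 49(2):1055--1080, 2021.

\bibitem{Koolen}
W.~M. Koolen.
A quick and dirty finite time law of the iterated logarithm result.
Blog post, 2017. \url{https://blog.wouterkoolen.info/QnD_LIL/post.html}.

\bibitem{KPL}
W.~M. Koolen, M.~F. P\'erez-Ortiz, and T.~Lardy.
A generalisation of Ville's inequality to monotonic lower bounds and thresholds.
\emph{Statistics and Probability Letters}, 229:110577, 2026.

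\bibitem{Krylov}
N.~V. Krylov.
A martingale proof of the Khinchin iterated logarithm law for Wiener processes.
\emph{S\'eminaire de Probabilit\'es}, 29:25--29, 1995.

\bibitem{NJLS}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem{Pet}
I.~Petrowsky.
Zur ersten Randwertaufgabe der W\"armeleitungsgleichung.
\emph{Compositio Mathematica}, 1:383--419, 1935.

\bibitem{RS70}
H.~Robbins and D.~Siegmund.
Boundary crossing probabilities for the Wiener process and sample sums.
\emph{The Annals of Mathematical Statistics}, 41(5):1410--1429, 1970.

\bibitem{RS71}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem{Ville}
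J.~Ville.
\emph{\'Etude Critique de la Notion de Collectif}.
Gauthier-Villars, Paris, 1939.

\end{thebibliography}

\end{document}
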